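# ReLU Sieve Rates via Cell Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratz (2022) states that least squares over single hidden layer ReLU networks converges at the rate $(n/\log n)^{-(d+3)/(4d+8)}$ for mixing time series. This article gives a short proof that compares each network with its averages over small cubes. It needs no entropy bound for the sieve, no chaining and no general theorem on sieve estimators. With the weight bounds held fixed, as in the original proof, we obtain the rate for every regression function that the sieve can approach. The original statement is worded for all functions with one finite Fourier moment. In that form it cannot be proved: we show that it is false for every $d\ge2$, whatever the weights. For that class we determine the correct exponent, which agrees with the stated one when $d=1$.

**Keywords:** Sieve Estimation, Neural Networks, Mixing Processes, Rates of Convergence, Semiparametric Estimation

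## 1 Introduction

Economic and financial series are dependent, often heavy-tailed, and rarely come with a known regression function. Artificial Neural Networks (ANNs) are attractive for such data because, on suitable function classes, their error decreases faster than $n^{-1/4}$ in every dimension. Semiparametric inference usually asks this accuracy of a nuisance estimate.

The theory goes back to Barron (1993, 1994), whose approximation bound was sharpened by Makovoz (1996). Chen and Shen (1998) proved a general rate theorem for sieves under weak dependence, which Chen and White (1999) and Chen, Racine and Swanson (2001) applied to networks. Ratz (2022, Proposition 2.5) carried their argument over to the Rectified Linear Unit (ReLU). Recent work still relies on empirical process theory: Brown (2024) uses localization and independent blocks, and the general sieve theorem of Ballarin, Gonon and Grigoryeva (2026) uses the conditions of Chen and Shen.

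The present article shows that this theory can be avoided. A network with bounded weights is close to its averages over small cubes. The averages are controlled by the mean of a chi-square statistic. The remainder is controlled by one or two hidden units at a time, so the width of the network never enters the stochastic argument.

The scope of the result needs care. Ratz treats the weight bounds as constants in his proof, and his definition of a sieve (his Section 2.3) requires the approximation error to vanish. Under these two conventions we prove his proposition in full. He also asserts that the proposition covers every function with one Fourier moment. **We do not prove that version, because it is false.** The counterexample is independent of the short proof.

Section 2 states the results and compares the proofs, and Section 3 concludes. The whole proof of the rate is Appendix 4.1. The other appendices treat a weaker mixing condition and the Fourier class.

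## 2 Formalization of the Estimation

### 2.1 A Partially Linear Model and its Sieve

We observe

$$y_t=x_t'\zeta_0+\phi_0(z_t)+u_t,\qquad \mathbb E[u_t|x_t,z_t]=0,\qquad \mathbb E[u_t^2|x_t,z_t]\le\sigma^2,$$

for $t=1,\dots,n$. The linear part may be absent. Write $W_t=(x_t,z_t,u_t)$, let $\|\cdot\|$ be the $L_2$ norm under the law of $W_t$, and suppose $\|\phi_0\|<\infty$.

**Assumption 2.1 (Dependence).** The series $W_t$ is stationary, and $b_\tau\le b_0\tau^{-\xi}$ for some $\xi>2$. Here $b_\tau$ is the supremum of $|\mathbb P(A|B)-\mathbb P(A)|$ over $A\in\sigma(W_s:s\ge\tau)$ and $B\in\sigma(W_s:s\le0)$ with $\mathbb P(B)>0$.

This is the coefficient of Ratz's Definition 2.4. He calls it $\beta$-mixing, although it is usually called uniform mixing. Proposition 2.2 treats $\beta$-mixing in the usual sense.

**Assumption 2.2 (Regressors).** The vector $z_t$ has compact support, rescaled to lie in $[-1,1]^d$. Further, $\mathbb E|x_t|^2<\infty$, and $\Sigma=\mathbb E[\operatorname{Var}(x_t|z_t)]$ is positive definite.

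The condition on $\Sigma$ is how we formalize Ratz's identification requirement.

Let $G$ be 1-Lipschitz with $G(0)=0$. This includes the ReLU $s_+=\max\{0,s\}$ and the capped ReLU $\min\{s_+,c_l\}$ used by Ratz. Put $\tilde z=(1,z')'$.

**Assumption 2.3 (Weights).** For a number $c_n>0$ and a compact set $\Gamma_n\subset\mathbb R^{d+1}$, the sieve is

$$\mathcal F_n=\Big\{\beta_0+\sum_{j=1}^{r_n}\beta_jG(\tilde z'\gamma_j):\ \sum_{j=0}^{r_n}|\beta_j|\le c_n,\ \gamma_j\in\Gamma_n\Big\}.$$

Both of Ratz's restrictions on the inner weights can be built into $\Gamma_n$. We set

$$s_n=\max\{1,\sup_{\gamma\in\Gamma_n}|\gamma|_1\},\qquad B_n=s_n\max\{1,c_n\},\qquad a_n=\min_{f\in\mathcal F_n}\|f-\phi_0\|.$$

The estimator $\hat\theta_n=(\hat\zeta_n,\hat\phi_n)$ minimizes $\sum_t(y_t-x_t'\zeta-f(z_t))^2$ over all $\zeta$ and all $f\in\mathcal F_n$. Its error is $\|\hat\theta_n-\theta_0\|=|\hat\zeta_n-\zeta_0|+\|\hat\phi_n-\phi_0\|$.

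### 2.2 Asymptotic Properties

Ratz prescribes $r_n^{2(1+1/(d+1))}\log r_n=O(n)$. This must be read as an exact order, since otherwise $r_n=1$ would qualify, and his error bound must be read in probability. His sieve order and his rate are then

$$\bar r_n=(n/\log n)^{\frac{d+1}{2d+4}},\qquad \delta_n=\bar r_n^{-\frac12-\frac1{d+1}}=(n/\log n)^{-\frac{1+2/(d+1)}{4(1+1/(d+1))}}.$$

For compact $\Gamma$, let $\mathcal V(c,\Gamma)$ consist of the functions $\beta_0+\int_\Gamma G(\tilde z'\gamma)\lambda(d\gamma)$, where $\lambda$ is a signed measure and $|\beta_0|+|\lambda|(\Gamma)\le c$.

**Proposition 2.1 (Rate of convergence).** *Under Assumptions 2.1–2.3, for any sieve order,*

$$\|\hat\theta_n-\theta_0\|=O_P\Big(a_n+B_n\,n^{-\frac{d+2}{4d+4}}\sqrt{\log n}\Big).\tag{2.1}$$

*If $r_n$ is at least of order $\bar r_n$, then $\|\hat\theta_n-\theta_0\|=O_P(\delta_n)$ in each of the following cases.*

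*(a) The bounds $c_n,\Gamma_n$ do not depend on $n$, and $a_n\to0$.*

*(b) The target lies in some $\mathcal V(c,\Gamma)$, eventually $c_n\ge c$ and $\Gamma_n\supset\Gamma$, and $B_n=O(n^\kappa)$ for some $\kappa<\frac1{4(d+1)(d+2)}$.*

Case (a) is Ratz's proposition under his two conventions. Its condition on the target cannot be weakened, because $\|\hat\phi_n-\phi_0\|\ge a_n$.

**Proposition 2.2 (Absolutely regular series).** *Case (a) remains true if $b_\tau$ is replaced by the usual $\beta$-mixing coefficient $b^*_\tau$, provided that $\mathbb E[u_t^4|x_t,z_t]$ is bounded and $\mathbb E|x_t|^4<\infty$.*

### 2.3 Targets with One Fourier Moment

Let $\mathcal P$ be the class of $\phi\in L_2(\mathbb R^d)$ whose Fourier transform satisfies $\int|\omega||\tilde\phi(\omega)|d\omega<\infty$. Fourier inversion writes such a $\phi$ as an integral, against a multiple of $|\tilde\phi(\omega)|d\omega$, of ridge functions $F(w'z)$. Here $w=\omega/|\omega|_1$ and $F(s)=\cos(|\omega|_1s+\vartheta(\omega))$. For $|s|\le1$,

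$$\begin{aligned}F(s)&=F(-1)+\int_{-1}^1F'(t)\,1\{s>t\}\,dt\\&=F(-1)+F'(-1)(s+1)_++\int_{-1}^1F''(t)(s-t)_+\,dt.\end{aligned}\tag{2.2}$$

Representations of this kind are due to Barron (1993) and Breiman (1993).

Let $G$ be the plain or capped ReLU and $\Gamma$ a compact neighbourhood of the origin. By the second line and the homogeneity of $s_+$, a function with *two* Fourier moments lies in $\mathcal V(c,\Gamma)$ for some $c$. Case (b) with $c_n=\log n$ therefore gives the rate $\delta_n$ for all such functions. One moment is not enough.

**Proposition 2.3 (Failure on $\mathcal P$).** *Let $d\ge2$ and let $z_t$ be uniform on $[-1,1]^d$. Let $e_r(\phi)$ be the distance from $\phi$ to the ReLU networks with $r$ units and unrestricted weights. There is $\phi_0\in\mathcal P$ such that*

$$\limsup_{r\to\infty}r^\alpha e_r(\phi_0)=\infty\quad\text{for every }\alpha>\tfrac12+\tfrac1{2d}.$$

*For this target, no network estimator with $O(\bar r_n)$ plain or capped ReLU units in one hidden layer has error $O_P(\delta_n)$.*

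The step that fails in the original proof is thus the approximation rate $r^{-1/2-1/(d+1)}$ on all of $\mathcal P$. The exponent in Proposition 2.3 is attained if the capped units are allowed to become steep.

**Proposition 2.4 (The rate on $\mathcal P$).** *Let Assumptions 2.1–2.3 hold with $G(s)=\min\{s_+,1\}$, $\Gamma_n=\{|\gamma|_1\le n\}$ and $c_n=c$. Suppose that $z_t$ has a bounded density and $\mathbb E|u_t|^3<\infty$. For every $\phi_0\in\mathcal P$ and all sufficiently large $c$,*

$$\|\hat\theta_n-\theta_0\|=O_P\Big(r_n^{-\frac12-\frac1{2d}}+n^{-\frac{d+1}{4d+2}}(\log n)^{\frac d{2d+1}}\Big).$$

For $r_n\asymp\bar r_n$ this is $O_P(r_n^{-1/2-1/(2d)})$, which equals $O_P(\delta_n)$ when $d=1$.

### 2.4 Comparison to Earlier Proofs

The original proof imports the rate theorem of Chen and Shen, which rests on blocking, chaining with brackets and a decomposition into shells. It also imports the approximation theorem of Chen and White and two covering lemmas. It then computes the entropy of the sieve and solves an inequality for the entropy integral.

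Appendix 4.1 replaces all of this by two short lemmas, both proved there, and the Cauchy–Schwarz inequality. Beyond textbook facts, it quotes only Ibragimov's covariance inequality.

For independent, light-tailed data, a union bound over the whole sieve also gives a short proof (Barron 1994), and sharper rates are known through local Rademacher complexity (Yang and Zhou 2024). Those arguments need concentration over exponentially many networks. Our union bound runs over polynomially many functions, which is why dependence and errors with only two moments cost so little.

The closest idea is Theorem 1 of Bousquet, Koltchinskii and Panchenko (2002). They split a Gaussian process on a convex hull by projecting onto the span of a net. We project onto step functions instead. This projection preserves uniform bounds, and its range is closed under squaring, so one split handles both the noise term and the quadratic term. Lemma 4.1 uses the stopping argument of Ottaviani and Hoffmann-Jørgensen, adapted to uniform mixing by Peligrad (1985). Lemma 4.2 is the stratified sampling of Makovoz (1996) and Klusowski and Barron (2018).

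As for Proposition 2.3, entropy arguments on $\mathcal P$ give the exponent $1/2+1/d$ (Siegel and Xu 2022; Ma and Yang 2026), which does not exclude Ratz's rate. Liu, Mao and Xu (2026) prove lower bounds for separated hidden parameters, and Wang (2026) does so for Besov classes. Our argument combines the link between ReLU units and the Radon transform (Ongie et al. 2020) with a classical device from cubature, a sum of squares that vanishes at given nodes.

## 3 Conclusion

The rate for ReLU sieves with bounded weights follows from cell averages, one stopping time and stratified sampling. With fixed bounds it holds whenever the estimator can be consistent at all. One Fourier moment does not suffice in dimension two or more. Deeper networks and the quantile loss used for Value-at-Risk lie outside Ratz's proposition, and we have not treated them.

## 4 Appendix

### 4.1 Proof of Proposition 2.1

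Write $P_nh=n^{-1}\sum_{t\le n}h(W_t)$ and $\nu_n(h)=P_nh-\mathbb Eh$, where $h$ is held fixed in the expectation. Constants $C$ do not depend on $n$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

Ibragimov's (1962) inequality states that $|\operatorname{Cov}(h(W_0),h(W_\tau))|\le2b_\tau^{1/2}\|h\|^2$. Since $\xi>2$, summing over lags gives

$$\operatorname{Var}\Big(\sum_{t=1}^kh(W_t)\Big)\le Ck\|h\|^2.\tag{4.1}$$

**Lemma 4.1 (Maximal inequality).** *Let $\mathcal H_n$ be a class of functions with $|h|\le F_n$ and $\|h\|\le\eta_n$. Suppose that a subset of size $O(n^C)$ approximates every member pointwise to within $F_n/n$. Then*

$$\sup_{h\in\mathcal H_n}|\nu_n(h)|=O_P\Big(\frac{\eta_n\log n}{\sqrt n}+\mathbb E\big[F_n1\{F_n>\eta_n\sqrt n\}\big]+\frac{\mathbb EF_n}n\Big).$$

*In particular, taking $\eta_n=\|F_n\|$, the supremum is $O_P(\|F_n\|\log n/\sqrt n)$.*

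*Proof.* Replace each function by its approximant, multiplied by $1\{F_n\le\eta_n\sqrt n\}$. This changes it by at most $F_n/n+F_n1\{F_n>\eta_n\sqrt n\}$, which accounts for the last two terms by Markov's inequality.

Fix one of the resulting functions $h$, and put

$$S_k=\frac1{2\eta_n\sqrt n}\sum_{t\le\min\{k,n\}}(h(W_t)-\mathbb Eh).$$

The steps of $S_k$ are at most 1 in size. By (4.1) there is a constant $M$ with $\mathbb P(|S_n-S_k|>M)\le1/4$ for all $k$. Choose $\ell$ with $b_\ell\le1/4$, and let $A=M+\ell+1$.

For $s\ge0$, let $N$ be the first $k$ with $|S_k|>s$. On $\{N=k\}$ we have $s<|S_k|\le s+1$, and the next $\ell$ steps move the sum by at most $\ell$. By the definition of $b_\ell$, the event $|S_n-S_{k+\ell}|\le M$ has probability at least $1/2$ given $N=k$. Hence $p(s)=\mathbb P(|S_n|>s)$ satisfies

$$p(s-A)-p(s+A)\ge\tfrac12\mathbb P(N\le n)\ge\tfrac12p(s+A).$$

Thus $p(2jA)\le(2/3)^j$. Take $j$ to be a large multiple of $\log n$ and apply a union bound. ∎

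**Lemma 4.2 (Stratified sampling).** *Let $\phi=\int_\Gamma h_\gamma\,\lambda(d\gamma)$ with $|\lambda|(\Gamma)=c$. Suppose that $\Gamma$ is partitioned into at most $k$ sets, on each of which $\|h_\gamma-h_{\gamma'}\|\le\eta$. Then some combination of at most $3k$ of the $h_\gamma$, of weight at most $c$, is within $c\eta/\sqrt k$ of $\phi$.*

*Proof.* Split each set according to the sign of $\lambda$. This gives at most $2k$ strata with masses $m_i>0$. From stratum $i$ draw $k_i=\lceil km_i/c\rceil$ independent points with law proportional to $|\lambda|$. Give each the coefficient $\pm m_i/k_i$, with the sign of the stratum. The combination has at most $3k$ terms, weight $c$ and mean $\phi$. Its expected squared error is at most $\sum_im_i^2\eta^2/k_i\le c^2\eta^2/k$. ∎

*Proof of Proposition 2.1.*

**Step 1: cell averages.** Let $\mathcal D$ consist of the constant 1 and the functions $G(\tilde z'\gamma)/s_n$ with $\gamma\in\Gamma_n$. These are bounded by 1. Any difference $g$ of two elements of $\mathcal F_n$ is a combination of them with weight at most $2B_n$.

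Partition $[-1,1]^d$ into $O(\varepsilon^{-d})$ cubes of side at most $\varepsilon$. Let $A_k$ be those with $p_k=\mathbb P(z_t\in A_k)>0$. Define $\bar g$ to equal $g_k=\mathbb E[g(z_t)|z_t\in A_k]$ on $A_k$. Then $|g_k|\le2B_n$ and $\sum_kp_kg_k^2\le\|g\|^2$. Now split

$$4ug-g^2=\sum_kg_k(4u-g_k)1_{A_k}+(4u-g-\bar g)(g-\bar g).$$

The last term is a combination, of weight at most $(4+4B_n)2B_n\le16B_n^2$, of members of

$$\mathcal H=\{u(h-\bar h),\ f(h-\bar h),\ \bar f(h-\bar h):\ f,h\in\mathcal D\}.$$

Apply $\nu_n$, and use Cauchy–Schwarz on the sum over $k$. For all $g$ simultaneously,

$$|\nu_n(4ug-g^2)|\le4B_nT_n\|g\|+16B_n^2U_n,\tag{4.2}$$

where

$$T_n^2=\sum_k\frac{\big(|\nu_n(u1_{A_k})|+|\nu_n(1_{A_k})|\big)^2}{p_k},\qquad U_n=\sup_{\mathcal H}|\nu_n|.$$

**Step 2: the two random terms.** By (4.1), each term of $T_n^2$ has mean at most $C/n$. So $T_n^2=O_P(\varepsilon^{-d}/n)$.

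Each $h\in\mathcal D$ varies by at most $\varepsilon$ on a cube, so $\mathcal H$ has the envelope $F=\varepsilon(1+|u|)$. Discretizing $\gamma/s_n$ gives an $\varepsilon/(4n)$-net of $\mathcal D$ in the uniform norm, of size $O((n/\varepsilon)^{d+1})$. Averaging contracts that norm, so this net approximates $\mathcal H$ to within $F/n$. Take $\varepsilon=n^{-1/(2d+2)}$. Lemma 4.1 gives $U_n=O_P(\varepsilon\log n/\sqrt n)$, and therefore

$$T_n^2+U_n=O_P(\rho_n^2)\tag{4.3}$$

with $\rho_n=n^{-(d+2)/(4d+4)}\sqrt{\log n}$.

**Step 3: least squares.** We show that (4.3), for any $\rho_n$ at least of order $\log n/\sqrt n$, implies $\|\hat\theta_n-\theta_0\|=O_P(a_n+B_n\rho_n)$. Choose $f_n\in\mathcal F_n$ with $\|f_n-\phi_0\|=a_n$, and put

$$e=\phi_0-f_n,\qquad g=\hat\phi_n-f_n,\qquad q=\hat\zeta_n-\zeta_0,\qquad\Delta=x'q+g.$$

Let $D=|q|+\|g\|$. Since $\|\Delta\|^2\ge q'\Sigma q$ and $\|g\|\le\|\Delta\|+C|q|$, we have $D\le C\|\Delta\|$.

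The estimator satisfies $P_n(u+e-\Delta)^2\le P_n(u+e)^2$. With $2e\Delta\le2e^2+\Delta^2/2$, this gives $P_n\Delta^2\le4P_n(u\Delta)+4P_ne^2$. As $\mathbb E[u\Delta]=0$,

$$\|\Delta\|^2\le4P_ne^2+\nu_n(4ug-g^2)+q'\nu_n(4ux-2xg)-q'\nu_n(xx')q.$$

The second term is bounded by (4.2). For the others:

- $P_ne^2=O_P(a_n^2)$ by Markov's inequality.
- $\nu_n(ux)=O_P(n^{-1/2})$ by (4.1).
- $|\nu_n(xg)|\le2B_n\sup_{h\in\mathcal D}|\nu_n(xh)|=O_P(B_n\log n/\sqrt n)$ by Lemma 4.1 with envelope $|x|$.
- $\nu_n(xx')=o_P(1)$ by the ergodic theorem.

Hence

$$D^2\le O_P(a_n^2+B_n^2\rho_n^2)+D\,O_P(B_n\rho_n)+D^2o_P(1).$$

So $D=O_P(a_n+B_n\rho_n)$. Since $\|\hat\theta_n-\theta_0\|\le D+a_n$, this proves (2.1).

**Step 4: the rate.** In case (b), partition $\Gamma$ into at most $k=\lfloor r_n/3\rfloor$ sets of diameter $O(k^{-1/(d+1)})$. Lemma 4.2 gives $a_n=O(r_n^{-1/2-1/(d+1)})=O(\delta_n)$. Also $B_n\rho_n=o(\delta_n)$, because

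$$\frac{d+2}{4(d+1)}-\frac{d+3}{4(d+2)}=\frac1{4(d+1)(d+2)}.$$

In case (a), the $f_n$ are represented by pairs $(\beta_0,\lambda)$ of total mass at most $c$ on a fixed compact set $\Gamma$. Along a weak-* convergent subsequence, $f_n$ converges pointwise to a member of $\mathcal V(c,\Gamma)$. This limit equals $\phi_0$ almost surely, so case (b) applies. ∎

### 4.2 Proof of Proposition 2.2

We use two standard facts about stationary $\beta$-mixing series.

- *Viennet (1997).* If $\sum_\tau\tau b_\tau^*<\infty$, there is a function $\Lambda\ge1$ with $\|\Lambda\|<\infty$ such that $\operatorname{Var}(\sum_{t\le k}h(W_t))\le4k\,\mathbb E[\Lambda h^2]$ for all $k$ and all square integrable $h$.
- *Berbee (1979).* Cut the series into consecutive blocks of length $\ell$. The odd blocks can be coupled with independent blocks of the same laws, each differing from its original with probability at most $b_\ell^*$. The same holds for the even blocks.

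First, Lemma 4.1 now holds with the bound $O_P(\eta\log n/\sqrt n)$, where $\eta^4=\mathbb EF_n^4$. To see this, pass to the finite subset and truncate at $F_n\le\eta n^{1/6}$, at a cost of $O_P(\eta/\sqrt n)$. With $\ell=\lceil n^{1/3}\rceil$, the couplings fail with probability $O(n^{(2-\xi)/3})=o(1)$. The centred block sums are bounded by $4\eta\sqrt n$, and their variances add up to at most $4n\|\Lambda\|\eta^2$. By Bernstein's inequality, each of the two coupled sums exceeds $s\eta\sqrt n$ in size with probability at most $2e^{-s/C}$ for $s\ge1$. The union bound applies as before.

Next we adapt the cells. Let $\varrho(z)=\mathbb E[\Lambda(1+u^2)|z]\ge1$. Conditional Cauchy–Schwarz gives $\mathbb E\varrho^2<\infty$. For each $j\ge0$ with $2^j\varepsilon\le1$, cut the set $\{4^j\le\varrho<4^{j+1}\}$ by a grid of side $2^j\varepsilon$. On the rest of the support put $\bar h=0$. Inequality (4.2) is unchanged.

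Now $|h-\bar h|\le\varepsilon\sqrt\varrho$ for $h\in\mathcal D$. The envelope $\varepsilon\sqrt\varrho(1+|u|)$ of $\mathcal H$ has fourth moment $O(\varepsilon^4)$. Hence

$$U_n=O_P\Big(\frac{\varepsilon\log n}{\sqrt n}\Big),\qquad\mathbb ET_n^2\le\frac8n\sum_k\mathbb E[\varrho|A_k]\le\frac Cn\sum_{j\ge0:\,2^j\varepsilon\le1}4^j(2^j\varepsilon)^{-d}.$$

For $d\ge2$ the last bound is $O(\varepsilon^{-d}\log n/n)$, so (4.3) holds with the same $\varepsilon$ and $\rho_n$. For $d=1$ it is $O(\varepsilon^{-2}/n)$, and $\varepsilon=(\sqrt n\log n)^{-1/3}$ gives (4.3) with $\rho_n=\delta_n$. Steps 3 and 4 go through, since $x$ and $ux$ have fourth moments. ∎

### 4.3 Proof of Proposition 2.3

Let $S$ be the Euclidean unit sphere in $\mathbb R^d$, with uniform probability measure $dw$. Put $J_R(z)=\int_S\cos(Rw'z)\,dw$.

**Claim.** *For every $r\ge1$ there is $R\asymp r^{1/d}$ with $e_r(J_R)\ge R^{-(d-1)/2}/C$. The constants depend only on $d$.*

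Write a given network as $f=\beta_0+\sum_{j\le r}\beta_j(w_j'z-t_j)_+$ with $w_j\in S$. We construct a test function that is orthogonal to $f$ and correlates with $J_R$. Let $L=\lceil Mr^{1/d}\rceil$ for a large constant $M$, and let $R=8\pi L$.

**A polynomial that vanishes at the units.** Let $E$ be spanned by the products $p(w)q(t)$ of polynomials of degree at most $L$, viewed as functions on $S\times\mathbb R$. Its dimension is $m\asymp L^d$. Give $E$ the inner product of $\varpi=dw\,dt/(\pi\sqrt{1-t^2})$ on $S\times(-1,1)$.

The function $K_0=m^{-1}\sum_iQ_i^2$ is the same for all orthonormal bases $(Q_i)$. Rotation invariance in $w$ and the Chebyshev basis in $t$ give

$$K_0(w,\cos\vartheta)=1+\frac1{L+1}\sum_{k=1}^L\cos2k\vartheta.$$

Thus $K_0\le2$ for $|t|\le1$, and $K_0=1+O(1/L)$ for $|t|\le1/2$.

The elements of $E$ that vanish at all points $\pm(w_j,t_j)$ form a subspace of codimension at most $2r$. Define $K=m^{-1}\sum_iQ_i^2$ using an orthonormal basis of this subspace only. Then

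$$K(w_j,t_j)=0,\qquad0\le K\le K_0,\qquad\int(K_0-K)\,d\varpi\le2r/m.$$

The reflection $(w,t)\mapsto(-w,-t)$ acts isometrically on the subspace, so $K$ is even. It has degree at most $2L$ in each of $w$ and $t$. Bernstein's inequality for polynomials gives $|\partial_t^kK|\le C_kL^k$ for $|t|\le1/2$.

**The test function.** Fix a smooth even probability density $\psi$ supported in $(-1/4,1/4)$. Put

$$\psi_L(t)=2^{-4L}\sum_{j=0}^{4L}\binom{4L}j\psi\Big(t-\frac{(j-2L)\pi}R\Big),\qquad\Psi(w,t)=\cos(Rt)\psi_L(t)K(w,t).$$

The density $\psi_L$ is even and supported in $(-1/2,1/2)$, and each of its derivatives is bounded uniformly in $L$. So $\Psi$ is even and $|\partial_t^k\Psi|\le C_kR^k$.

A shift by $\pi/R$ changes the sign of $\cos(Rt)$. Therefore $\cos(Rt)\psi_L(t)$ is a multiple of a finite difference of order $4L$ of $\cos(Rt)\psi(t)$. It is thus orthogonal to all polynomials of degree below $4L$, and $\int\Psi(w,t)t^kdt=0$ for $k<2L$. For $k\ge2L$, this integral is a polynomial in $w$ of degree at most $k$, with the parity of $k$ on $S$. Inserting powers of $|w|^2$ makes it homogeneous of degree $k$.

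We now use Helgason's range and support theorems (1999, Chapter I, Theorems 2.4 and 2.6). They concern a smooth even function on $S\times\mathbb R$ that vanishes for $|t|\ge1/2$ and whose $k$-th moment in $t$ is, for every $k\ge0$, a homogeneous polynomial of degree $k$ in $w$. Such a function is the Radon transform of a smooth function supported in the ball $|z|\le1/2$. So there is such an $H$, which we may take real, with $\int_{w'z=t}H=\Psi(w,t)$.

Our test function is the Laplacian $\nabla^2H$. It has three properties.

First, the distributional Laplacian of $(w'z-t)_+$ is the surface measure on $\{w'z=t\}$. Hence

$$\int f\,\nabla^2H\,dz=\sum_j\beta_j\Psi(w_j,t_j)=0.$$

Second, $\nabla^2J_R=-R^2J_R$. Replacing $K$ by $K_0$, at a cost of $O(r/m)$, gives

$$-R^{-2}\int J_R\nabla^2H\,dz=\iint\cos^2(Rt)\psi_L(t)K(w,t)\,dt\,dw=\frac12+O\Big(\frac1L+\frac rm\Big).$$

This is at least $1/4$ once $M$ is large.

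Third, $s\mapsto\tilde H(sw)$ is the Fourier transform of $\Psi(w,\cdot)$. Use polar coordinates, the bound $|s|^{d+3}\le R^{d+3}(1+|s/R|^{2d+6})$, and Plancherel's theorem in $z$ and in $t$:

$$\begin{aligned}\int(\nabla^2H)^2dz&=C\iint|s|^{d+3}|\tilde H(sw)|^2ds\,dw\\&\le CR^{d+3}\iint\big(\Psi^2+(R^{-d-3}\partial_t^{d+3}\Psi)^2\big)dt\,dw\le CR^{d+3}.\end{aligned}$$

By Cauchy–Schwarz, $R^2/4\le CR^{(d+3)/2}\|J_R-f\|$. This proves the claim.

**A single target.** Let $X\subset\mathcal P$ be the Banach space of real continuous functions supported in $[-2,2]^d$ with finite norm $\int(1+|\omega|)|\tilde\phi|\,d\omega$. Fix a smooth $\chi\in X$ equal to 1 on $[-1,1]^d$. The transform of $\chi J_R$ is an average of translates of $\tilde\chi$ by vectors of length $R$, so $\|\chi J_R\|_X\le CR$. The claim gives

$$\sup_{\|\phi\|_X\le1}e_r(\phi)\ge r^{-\frac12-\frac1{2d}}/C.\tag{4.4}$$

For rational $\alpha>1/2+1/(2d)$ and integer $k$, the set $\{\phi:e_r(\phi)\le kr^{-\alpha}\text{ for all }r\}$ is closed in $X$. If it contained a ball, the inequality $e_{2r}(\phi_1-\phi_2)\le e_r(\phi_1)+e_r(\phi_2)$ would contradict (4.4). By Baire's theorem, some $\phi_0\in X$ lies in none of these sets. This proves the first assertion.

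A capped ReLU is a difference of two ReLUs. So the error of any estimator in the proposition is at least $e_{N_n}(\phi_0)$, where $N_n=\lceil C\bar r_n\rceil$. This sequence takes every large integer value, and $\delta_n\asymp N_n^{-1/2-1/(d+1)}$. For $d\ge2$ we have $1/(d+1)>1/(2d)$, so the deterministic ratio $e_{N_n}(\phi_0)/\delta_n$ is unbounded. ∎

### 4.4 Proof of Proposition 2.4

By the first line of (2.2), $\phi_0=\beta_0+\int1\{w'z>t\}\,d\lambda$ for a finite signed measure $\lambda$ on $\{|w|_1=1\}\times[-1,1]$. Let $c\ge1+|\beta_0|+\int d|\lambda|$.

Partition this $d$-dimensional parameter set into at most $k$ pieces of diameter $O(k^{-1/d})$. Two indicators from one piece differ only on a slab of probability $O(k^{-1/d})$, so Lemma 4.2 applies with $\eta=O(k^{-1/(2d)})$. Replacing each indicator by $G(n(w'z-t)/2)$ changes it by $O(n^{-1/2})$ in norm. Hence

$$a_n=O\big(r_n^{-1/2-1/(2d)}+n^{-1/2}\big).$$

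In Appendix 4.1, let $\mathcal D$ now consist of 1 and the units $G(\tilde z'\gamma)$, without division by $s_n$. They take values in $[0,1]$ and still have nets of polynomial size. Steps 1 and 3 therefore hold with $c$ in place of $B_n$.

After reflecting coordinates, a given $h\in\mathcal D$ is nondecreasing in each coordinate. Its oscillations over the cubes then telescope along each of the $O(\varepsilon^{1-d})$ diagonal strings of cubes, and sum to at most 1 on each string. Since $p_k\le C\varepsilon^d$, we get $\|h-\bar h\|^2\le C\varepsilon$.

Apply Lemma 4.1 to $\mathcal H$ with $F=1+|u|$ and $\eta=C\sqrt\varepsilon$. The truncation term is at most $\mathbb EF^3/(\eta^2n)=O(\varepsilon^{-d}/n)$. Therefore

$$T_n^2+U_n=O_P\big(\varepsilon^{-d}/n+\sqrt\varepsilon\log n/\sqrt n\big).$$

The choice $\varepsilon=(\sqrt n\log n)^{-2/(2d+1)}$ gives (4.3) with $\rho_n=n^{-(d+1)/(4d+2)}(\log n)^{d/(2d+1)}$. Step 3 completes the proof. ∎
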